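# A Near-Linear Time Algorithm for Minimum Weight Packing of Arborescences with Matroid Constraints of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szigeti and Tanigawa showed that a minimum weight reachability-based matroid-restricted packing of arborescences can be found in polynomial time, provided that the restricting matroid is a direct sum of matroids on the sets of arcs entering the vertices. We solve the same problem by a Las Vegas algorithm in $O(k^3m\log^2m+k^9n\log^3m)$ expected steps. Here $n$ and $m$ are the numbers of vertices and arcs, $k$ is the rank of the matroid on the root arcs, and an independence test counts as one step. The bound is near-linear when $k$ is constant or polylogarithmic, for real weights and arbitrary oracle matroids. It includes the construction of the arborescences.

## 1 Introduction

Consider a digraph $D=(V+s,A)$ with root $s$, without loops or arcs entering $s$, and put $n=|V|$ and $m=|A|$. We write $\partial(v)$ for the set of arcs entering $v$, $\partial_s(X)$ for the set of *root arcs* from $s$ to $X\subseteq V$, and $P(v)$ for the set of vertices of $V$ that can reach $v$. A *packing* is a family of arc-disjoint arborescences rooted at $s$, not necessarily spanning. Given matroids $\mathcal M_1=(\partial_s(V),r_1)$ and $\mathcal M_2=(A,r_2)$, we call a packing

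- *$\mathcal M_2$-restricted* if the set of all its arcs is independent in $\mathcal M_2$;
- *$\mathcal M_1$-based* if, for every $v\in V$, the first arcs of the paths from $s$ to $v$ in its arborescences form a base of $\mathcal M_1$;
- *$\mathcal M_1$-reachability-based* if, for every $v\in V$, these arcs form a base of $\partial_s(P(v))$ in $\mathcal M_1$.

Cs. Király and Szigeti [12] settled the existence problem when $\mathcal M_2$ is a direct sum over the vertices. The weighted problem was solved by Szigeti and Tanigawa [15, Theorem 4.8]; see also [13].

**Theorem 1.1** ([15]). *Suppose that $\mathcal M_2=\bigoplus_{v\in V}\mathcal M_v$, where $\mathcal M_v$ is a matroid on $\partial(v)$, and let $c:A\to\mathbb R$. An $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packing of minimum weight, if one exists, can be found in polynomial time.*

Their algorithm runs weighted matroid intersection with an independence oracle that itself solves many matroid intersection problems. Hörsch and Szigeti [10] gave a simpler polynomial algorithm for the case without $\mathcal M_2$ and extended it to mixed hypergraphs. To our knowledge, no subquadratic bound has been given for general matroids of fixed rank, even without weights.

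Much more is known about packing $k$ spanning arborescences without matroid constraints. For fixed $k$, the unweighted problem is solvable in near-linear time by the work of Gabow [8] and Bhalgat, Hariharan, Kavitha and Panigrahi [1]. Zhou [16] recently obtained $\tilde O(km+k^4n)$ time for real weights. Fleischmann, Saranurak, Wang and Zhou [4] obtained randomized $m^{1+o(1)}$ time for polynomially bounded integer weights. We show that near-linear time for fixed rank is attainable in the full generality of Theorem 1.1.

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, let $k\ge1$ be an upper bound on $r_1(\partial_s(P(v)))$ for all $v\in V$. There is a randomized algorithm that finds a minimum weight $\mathcal M_1$-reachability-based $\mathcal M_2$-restricted packing or reports that none exists. Its answer is always correct, and its expected number of steps is*
$$O(k^3m\log^2m+k^9n\log^3m).$$

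An arithmetic operation, a comparison, the drawing of a random integer, and the preparation and execution of an independence test on at most $k+1$ elements each count as one step. Weights are only added, subtracted and compared. All logarithms are taken to be at least 1.

The theorem also covers $\mathcal M_1$-based packings, as these can exist only if every $\partial_s(P(v))$ spans $\mathcal M_1$. We claim no speed-up for large $k$, or for the special case treated in [4, 16]. For $n=1$ the problem is already weighted matroid intersection, so removing the dependence on $k$ would solve that problem in near-linear time.

The main difficulty is that the partition into $k$ forests used in [8, 16] does not capture a general $\mathcal M_1$. We therefore reverse the two phases of [15]. After the preparations of Section 2, we show in Section 3 how to decompose a feasible arc set quickly. In Section 4 such decompositions provide a compact description of the exchange graph, which solves the matroid-based case. Section 5 deals with reachability.

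Several ideas come from earlier work. Recursion by splitting off many vertices, with repairs made by re-pairing arcs, is due to [1], building on [2]. Section 4.2 adapts Zhou's scheme [16] of one augmenting path per maximal tight set, found in a compressed graph with potentials; we phrase it through Frank's weight splitting [6]. Charging a cut to its first vertex in an ordering is standard (see [9]), and stopping searches at random vertices is in the spirit of [5]. Treating the strong components one at a time follows [10]. The new ingredients are a way of adding many arcs without a forest decomposition (Lemma 2.3), splitting off and restoring vertices in the presence of a root matroid (Lemmas 3.2 and 3.5), and the description of circuits in Lemma 4.2.

## 2 Sparse Arc Sets

In Sections 2–4 we are given an integer $k\ge1$, a set $V$ of $n$ *vertices*, a disjoint set $S$ of *sources*, and a matroid $(S,r)$ of rank at most $k$. Vertices and sources are called *nodes*. Every arc has its head in $V$, and it is a *root arc* if its tail is in $S$. For an arc set $B$ and a node set $Y$, let $B[Y]$ be the set of arcs *inside* $Y$, that is, with both ends in $Y$. Let $d_B(Y)$ be the number of arcs entering $Y$.

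We call $B$ *bounded* if every vertex has in-degree at most $k$, and *full* if every vertex has in-degree exactly $k$. For bounded $B$, a vertex of in-degree $d$ carries $k-d$ *holes*, regarded as distinct objects. The number of holes in $Y$ is $h_B(Y)$.

A *labelling* of $B$ assigns a source to each arc so that

- the arcs with label $e$ form an arborescence $T_e$ rooted at $e$, for every $e\in S$;
- the set $L_v=\{e:v\in T_e\}$ is independent of size $k$, for every $v\in V$.

We write $T_e[v]$ for the arc set of the path from $e$ to $v$ in $T_e$.

### 2.1 Tight sets

Define $\sigma_B(Y)=k(|Y\cap V|-1)+r(Y\cap S)-|B[Y]|$. For bounded $B$,
$$\sigma_B(Y)=d_B(Y)+h_B(Y)+r(Y\cap S)-k. \tag{1}$$
We call $B$ *sparse* if $\sigma_B(Y)\ge0$ for every $Y$ meeting $V$. A set with a labelling is full and sparse: of the $k$ paths to a vertex of $Y$, at most $r(Y\cap S)$ start in $Y$, and the others enter $Y$.

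If $d_B(X,Y)$ counts the arcs between $X\setminus Y$ and $Y\setminus X$ in either direction, then
$$\sigma_B(X)+\sigma_B(Y)\ge\sigma_B(X\cap Y)+\sigma_B(X\cup Y)+d_B(X,Y). \tag{2}$$

Let $B$ be sparse. A set $Y$ meeting $V$ is *tight* if $\sigma_B(Y)=0$. By (2), two tight sets with a common vertex have tight intersection and union, and no arc of $B$ joins their differences. Single vertices are tight, so every vertex lies in exactly one maximal tight set, called its *block*. If $B$ is also bounded, then (1) shows that a block has at most $k$ holes.

The sparse sets are the independent sets of a matroid, which we call the *sparsity matroid*. After each source is replaced by one parallel copy per leaving arc, it is the matroid $\mathcal M_b$ of [15, Section 3.1], due to Katoh and Tanigawa [11]. If some tight set contains both ends of an arc $a$, let $Y(a)$ be the smallest one. For $a\notin B$, the set $B+a$ is sparse exactly when $Y(a)$ does not exist. Otherwise its circuit is $B[Y(a)]+a$.

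### 2.2 Local searches

Fix a bounded set $B$, a vertex $v$ and a set $R\subseteq V-v$. A *$j$-flow* is a subset of $B$ that, with one unit on each arc, carries a unit to $v$ from each of $j$ origins. The origins may be distinct holes, distinct sources forming an independent set $I$, and vertices of $R$ with any multiplicity. Reversing the arcs of the flow in $B$ gives the *residual digraph*. If $v\in Y$ and $Y\cap R=\emptyset$, then flow conservation and (1) give
$$\sigma_B(Y)+k-j=d_{\rm res}(Y)+\#\{\text{unused holes in }Y\}+\bigl(r(Y\cap S)-|I\cap Y|\bigr). \tag{3}$$

A node $x$ *requires* $y$ if $yx$ is a residual arc, or if $x\in S\setminus I$ and $y$ lies in a circuit of $I+x$. A node is *open* if it lies in $R$, has an unused hole, or is a source not spanned by $I$. A set is *closed* if it has no open node and contains everything required by its members. The right side of (3) is nonnegative, and it vanishes exactly when $Y$ is closed.

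**Lemma 2.1.** *At most $k$ searches from $v$ yield either a $k$-flow, or a set $Y$ with $\sigma_B(Y)<0$ that minimizes $\sigma_B$ among the sets containing $v$ and avoiding $R$. Each search meets at most one vertex of $R$. A search that meets $p$ vertices takes $O(kp+k^2)$ steps.*

*Proof.* Start with $j=0$. Follow the requirements from $v$ in breadth-first order, stopping at the first open node. If there is one, the path to it gives a $(j+1)$-flow by the usual shortest path augmentation for independent flows [7]. Otherwise the nodes met form a closed set, which is the desired minimizer by (3).

A vertex outside $R$ has residual in-degree at most $k$. At a source $e\notin I$, first test whether $I$ spans $e$. If so, test whether the members of $I$ already met span $e$. Only if they do not is the circuit computed, in $O(k)$ tests. This reveals a new member of $I$, so it happens at most $k$ times. □

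### 2.3 Adding many arcs

**Lemma 2.2.** *Let $B$ be sparse and let $F$ be a set of further arcs such that $B\cup F$ is bounded. In $O(k^3n\log n)$ expected steps we can find $F'\subseteq F$ such that $B\cup F'$ is sparse and every arc of $F\setminus F'$ is inside a set $Y$ with $\sigma_{B\cup F}(Y)<0$.*

*Proof.* Order $V$ uniformly at random. For every vertex $x$, apply Lemma 2.1 to $B\cup F$, with $v=x$ and with $R$ the set of earlier vertices. Whenever a set $Y_x$ is returned, mark the arcs of $F$ inside it. Let $F'$ consist of the unmarked arcs.

Write $\sigma=\sigma_{B\cup F}$ and $\sigma'=\sigma_{B\cup F'}$. Let $W$ be a node set with first vertex $x$. If a $k$-flow was found for $x$, then $\sigma'(W)\ge\sigma(W)\ge0$. Otherwise, with $Y=Y_x$,
$$\sigma'(W)-\sigma'(W\cap Y)\ge\sigma(W)-\sigma(W\cap Y)\ge\sigma(W\cup Y)-\sigma(Y)\ge0.$$
Since $\sigma'(W\cap Y)=\sigma_B(W\cap Y)\ge0$, the set $B\cup F'$ is sparse.

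If $x$ has position $i$, then $R$ is a uniformly random $(i-1)$-subset of $V-x$. The searches for $x$ are over by the time they have met $k$ members of $R$. They therefore meet at most $1+kn/i$ distinct vertices in expectation and take $O(k^3n/i)$ expected steps. Summing over $i$ gives the bound. □

Let $B$ be sparse and bounded. A *proposal* at a vertex $w$ with block $K$ is one of the following operations:

- add an arc $tw$;
- add an arc $tw$, delete an arc $tw'\in B$, and add an arc $uw'$, where $u\in K\cap V$.

It is *sound* if $t\notin K$ and, in the second case, also $w'\notin K$. A proposal of the second kind is *half executed* if only its last addition is omitted. Each proposal *owns* a set of holes of $K$, including one at $w$.

**Lemma 2.3.** *Suppose that we are given proposals, not necessarily sound, that own disjoint sets of holes and delete distinct arcs. In $O(k^3n\log n)$ expected steps we can execute some and half execute some others, keeping the arc set sparse and bounded. A sound proposal that owns $h$ holes is executed with probability at least $h/(8k)$.*

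*Proof.* Sample the proposals independently, choosing one that owns $h$ holes with probability $h/(4k)$. Apply Lemma 2.2 to the arcs $tw$ of the sample. Add the accepted arcs and delete the corresponding arcs $tw'$. Then apply Lemma 2.2 to the corresponding arcs $uw'$, and add those accepted.

Fix a sound proposal $p$. Let $\tau$ be its node $t$ or, for the second kind, either of $t,w'$. Then $B+\tau w$ is sparse, and we regard $\tau w$ as filling a hole owned by $p$. For each $\tau$, fix a $k$-flow to $w$ in $B+\tau w$ with $R=\emptyset$. Call another proposal a *rival* if one of these flows uses all its holes. The rivals own at most $2k$ holes in total. With probability at least $h/(8k)$, therefore, $p$ is sampled and no rival is. We show that $p$ is then executed.

Let $B^*$ be the set $B\cup F$ in either application of Lemma 2.2. Let $Y$ contain both ends of a new arc of $p$, and let $J$ be the set of sampled proposals with a new arc inside $Y$. If both new arcs of a proposal are present inside $Y$, then its deleted arc was inside $Y$ too. Thus $\sigma_{B^*}(Y)\ge\sigma_B(Y)-|J|$.

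The block of each member of $J$ shares a vertex with $Y$. Adding these blocks to $Y$ gives a set $Y^+$ with $\sigma_B(Y^+)\le\sigma_B(Y)$, by (2). The set $Y^+$ contains $w$ and some $\tau$. For each member of $J-p$ it also contains a hole unused by the flow for $\tau$. By (3),
$$\sigma_B(Y^+)-1=\sigma_{B+\tau w}(Y^+)\ge|J|-1.$$
Hence $\sigma_{B^*}(Y)\ge0$, and Lemma 2.2 rejects no arc of $p$. □

We use Lemma 2.3 in rounds that never increase the number $N\le kn$ of holes. If each round removes at least $\varepsilon N$ holes in expectation, then a hole remains after $i$ rounds with probability at most $kn(1-\varepsilon)^i$. The expected number of rounds is then $O(\varepsilon^{-1}\log(kn))$.

## 3 Constructing a Labelling

That every full sparse set has a labelling is the theorem of Durand de Gevigney, Nguyen and Szigeti [3]. We prove an algorithmic version without relying on it.

**Theorem 3.1.** *A labelling of a full sparse arc set on $n$ vertices can be found in $O(k^8n\log^2(kn))$ expected steps.*

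Let $H$ be the given arc set, and denote its vertex set by $U$, so $|U|=n$. For each vertex, subtract its number of entering non-root arcs from its out-degree. These integers are at least $-k$ and sum to zero, so at least $n/(k+1)$ of them are nonpositive. The corresponding vertices have at most $2k$ neighbours in $U$. Among them we greedily choose a set $Z$ of pairwise nonadjacent vertices with
$$|Z|\ge \frac n{(k+1)(2k+1)}\ge\frac n{6k^2}. \tag{4}$$
Put $V=U\setminus Z$. We shall eliminate $Z$, label the resulting arc set on $V$, and restore $Z$.

### 3.1 Splitting off

Subdivide each arc of $H$ with no end in $Z$. The subdividing points and the vertices of $Z$ are the *gates*. The arcs entering a gate are its *entries*, and those leaving it are its *exits*. Entries have their tails in $V\cup S$, and each vertex of $V$ is the head of exactly $k$ exits. A gate has at most $k$ entries and at most $k$ exits. If it has a non-root entry, then it has at least as many non-root entries as exits.

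An *assignment* gives to some of the exits an entry of the same gate, so that no non-root entry is used twice. Root entries may be used repeatedly. An entry is *free* if it is a root arc or is unused. An assigned exit defines a *shortcut*, which is an arc from the tail of its entry to its own head. We call the assignment sparse if its set $B$ of shortcuts is sparse on $V\cup S$. The holes of $B$ correspond to the unassigned exits.

**Lemma 3.2.** *A sparse assignment of all exits can be found in $O(k^6n\log^2(kn))$ expected steps.*

*Proof.* The empty assignment is sparse. Given a sparse assignment with shortcut set $B$, we first describe an *exploration* from an unassigned exit $b_0$ with head $v$. It depends on a set $R\subseteq V-v$.

Compute a $k$-flow to $v$ and put $X=\{v\}$. To *probe* a node $t\notin X$, follow the requirements from $t$ outside $X$. If no open node is met, add all the nodes met to $X$. Otherwise the probe *fails*, $X$ is unchanged, and the exploration ends. By (3), $X$ is always closed and tight.

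Initially the gate of $b_0$ is *reached*, with *key* $b_0$. After a successful probe, each unreached gate with a shortcut inside $X$ becomes reached, and the exit of one such shortcut is its key. The reached gates $z$ are processed one at a time, as follows.

1. For each free entry of $z$ whose tail is outside the current $X$, probe that tail.
2. Then, for each non-free entry of $z$ whose shortcut has both ends outside the current $X$, probe the end that is its tail in the residual digraph.

**Claim 3.3.** *Some probe fails.*

*Proof.* Suppose not, and let $G$ be the final set of reached gates. An entry that enters $X\cup G$ is not free, by step 1, and its shortcut enters $X$, by step 2. An exit that enters $X\cup G$ belongs to an unreached gate. It is therefore either unassigned and different from $b_0$, or has a shortcut entering $X$. So at most
$$d_B(X)+h_B(X)-1=k-r(X\cap S)-1$$
arcs of the subdivided digraph enter $X\cup G$. No more arcs of $H$ than this enter $X\cup(G\cap Z)$, although $H$ is full and sparse. This contradicts (1). □

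Tracing back from the failed probe gives distinct gates $z_0,\dots,z_\ell$ with keys $b_0,\dots,b_\ell$ and entries $a_0,\dots,a_\ell$. The probe for $a_i$ reached $z_{i+1}$ for $i<\ell$, and the probe for $a_\ell$ failed. Let $X_i$ be the set $X$ just before the probe for $a_i$. Let $W_i$ consist of the tail of $a_i$ if $a_i$ is free, and of the two ends of its shortcut otherwise.

Suppose that $b_i$ is unassigned and that the assignment at $z_i$ is otherwise the original one. *Move $i$* gives $a_i$ to $b_i$. If $a_i$ was not free, the move also gives an unused non-root entry $a_i'$ to the former user of $a_i$. Such an entry exists because there are at least as many non-root entries as exits. Its tail is in $X_i\cap V$, since it was either examined in step 1 or formerly used by $b_i$. For $Y\supseteq X_i$, the move raises the number of shortcuts inside $Y$ by one if $Y$ meets $W_i$, and leaves it unchanged otherwise.

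For $i=0,\dots,\ell-1$, perform move $i$ and unassign $b_{i+1}$. Let $B=B_0,\dots,B_\ell$ be the successive shortcut sets. They all have the same size.

**Claim 3.4.** *The set $B_\ell$ is sparse and has the same blocks as $B$. Move $\ell$ is a proposal for $B_\ell$, and it is sound if $R$ avoids the block of $v$.*

*Proof.* We show by induction that $B_i$ is sparse and that $\sigma_{B_i}=\sigma_B$ on the supersets of $X_i$. Let $i<\ell$, let $t$ be the node probed for $a_i$, and let $X'$ be the set $X$ just after that probe.

First, every $B$-tight set $Y\supseteq X_i$ meeting $W_i$ contains $X'$. Indeed, $Y\cap X'$ is tight and avoids $R$, so it is closed. It therefore suffices to prove $t\in Y$. If $t\notin Y$, then $W_i=\{t,t'\}$, where $t'\in Y$ requires $t$. Closedness of $Y\cap X'$ gives $t'\notin X'$. The shortcut of $a_i$ then joins $X'\setminus Y$ and $Y\setminus X'$, contrary to (2).

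For $Y\supseteq X_i$ we have
$$\sigma_{B_{i+1}}(Y)=\sigma_B(Y)-[Y\text{ meets }W_i]+[\text{the shortcut of }b_{i+1}\text{ is inside }Y], \tag{5}$$
where brackets denote indicators. That shortcut is inside $X'$. Hence (5) is nonnegative by the previous paragraph, and it equals $\sigma_B(Y)$ when $Y\supseteq X_{i+1}\supseteq X'$.

Now suppose that $\sigma_{B_{i+1}}(Y)<0$ for an arbitrary $Y$ meeting $V$. A new shortcut is inside $Y$, so $Y$ meets $X_i\cap V$. The sets $B_i$ and $B_{i+1}$ have the same arcs inside $X_i$, so $\sigma_{B_{i+1}}(X_i)=0\le\sigma_{B_{i+1}}(X_i\cap Y)$. Then (2) gives $\sigma_{B_{i+1}}(X_i\cup Y)<0$, a contradiction. This completes the induction.

Every added or deleted shortcut has an end in $X_\ell\cap V$. Thus $\sigma_B$ and $\sigma_{B_\ell}$ agree on the sets that contain $X_\ell$ or avoid $X_\ell\cap V$. As $X_\ell$ is tight for both arc sets, every block of either is of one of these types. So the blocks coincide.

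The head of $b_\ell$, and the tail of $a'_\ell$ if it is defined, lie in $X_\ell$ and hence in the block $K$ of $v$. So move $\ell$ is a proposal. If $R\cap K=\emptyset$, then $K$ is closed. It contains neither the node whose probe failed nor a node requiring it. Hence $K\cap W_\ell=\emptyset$, which is soundness. □

We now describe a round. Let $N$ be the number of exits unassigned at its start. Go through these exits in a fixed order, activating each independently with probability $1/(2k^2)$. For an activated exit, do the following.

- Explore the current assignment, using a fresh set $R$ that contains each vertex of $V-v$ independently with probability $q=N/(4k|V|)$. Membership is drawn when a vertex is first met.
- Pass to $B_\ell$, discard any recorded proposal at $z_0,\dots,z_\ell$, and record move $\ell$ as a proposal owning the hole of $b_\ell$.

The surviving proposals belong to distinct gates, which have not changed since these proposals were recorded. The blocks have not changed either. We end the round by applying Lemma 2.3 to them. A half executed move leaves the former user of $a_\ell$ unassigned, so the result is again a sparse assignment.

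Blocks with more than $2k|V|/N$ vertices contain at most $N/2$ holes in total. Any other block avoids $R$ with probability at least $1/2$. An exploration can reach a gate only if an exit of that gate has its head in the block where the exploration starts. So at most $k^2$ later exits can cause a given proposal to be discarded. Conditionally on the past, none of them is activated with probability at least $1/2$. The expected number of holes removed in the round is therefore at least
$$\frac N2\cdot\frac1{2k^2}\cdot\frac12\cdot\frac12\cdot\frac1{8k}=\frac N{128k^3}.$$

An exploration is over by the time it has met $k+1$ members of $R$. It thus meets $p=O(k/q)$ vertices in expectation. Its probes together form one search, implemented as in Lemma 2.1. To detect the shortcuts inside $X$, each vertex joining $X$ registers its entering shortcuts at their tails. At most $kp$ gates are reached, so the exploration takes $O(k^2p+k^3)$ steps. All explorations of a round take $O(k^2n)$ expected steps, and Lemma 2.3 takes $O(k^3n\log n)$. The expected number of rounds is $O(k^3\log(kn))$. □

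### 3.2 Restoring the vertices

The distinct labels of the shortcuts through a vertex of $Z$ may be dependent. Restoring that vertex can then force whole subtrees to be relabelled. We control the cost by always treating a smallest remaining tree.

**Lemma 3.5.** *Suppose that all exits are assigned. From a labelling of the shortcuts we can construct a labelling of $H$ in $O(k^2n\log^2(kn))$ steps.*

*Proof.* Shortcuts through subdividing points are simply arcs of $H$. Label each root arc $ez$ with $z\in Z$ by $e$. Replace each shortcut using such an entry by its exit, also labelled $e$. The remaining shortcuts through $Z$ are called *pending*. Let $I_z$ be the set of labels entering $z\in Z$. Since $H$ is sparse, these labels are initially distinct and independent.

All sources start *unfinished*. Between the iterations below we maintain the following properties.

- Each $T_e$ is an arborescence rooted at $e$. Each vertex of $V$ has $k$ independent labels, and each $I_z$ is independent.
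- The entry and the exit of a pending shortcut are unlabelled.
- A finished tree has no pending shortcut. In an unfinished tree, only root arcs enter $Z$.

Choose an unfinished source $e$ whose tree has the fewest vertices in $V$, and declare it finished. Erase the labels of the arcs of $T_e$ entering $V$. Only root arcs into $Z$ remain in this tree. Treat the erased arcs $uw$ in top-down order, and let $J$ be the set of the $k-1$ other labels at $w$.

If $u\notin V$, restore the label $e$. If $u\in V$, then $u$ again has $k$ independent labels at this point. Choose one of them, say $g$, that is not spanned by $J$. If $uw$ is not pending or $g$ is unfinished, label $uw$ by $g$. Otherwise $uw$ is pending at some $z\in Z$. Remove this shortcut and distinguish two cases.

- If $I_z$ does not span $g$, label its entry and its exit by $g$.
- If $I_z$ spans $g$, then some $g'\in I_z$ is not spanned by $J$. Label the exit by $g'$ and leave the entry unlabelled.

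Each newly labelled arc attaches a new leaf to a tree and keeps the labels at its head independent. The three properties are therefore maintained.

When all sources are finished, no shortcut is pending. Every unlabelled arc of $H$ has the form $uz$ with $u\in V$ and $z\in Z$. Label these arcs one at a time, each by a member of $L_u$ not spanned by the current $I_z$. This is possible because $|I_z|<k$, and it yields a labelling of $H$.

At most $kn$ sources are incident with arcs. When $j$ of them are unfinished, the chosen tree has at most $kn/j$ vertices in $V$. So $O(kn\log(kn))$ arcs are treated in total. Each costs $O(k)$ independence tests and a priority queue update. □

*Proof of Theorem 3.1.* Lemma 3.2 gives a full sparse set on $V$, which is empty if $V=\emptyset$. Label it recursively and apply Lemma 3.5. By (4), the numbers of vertices at all levels of the recursion sum to at most $6k^2n$. □

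## 4 Cheapest Packing: Matroid-based Case

We keep the setting of Section 2. Let $A$ be a loopless set of $m$ arcs, of which $m_0$ are non-root arcs. Let $c:A\to\mathbb R$, and let $\mathcal M_v$ be a matroid on $\partial(v)$ for each $v\in V$. Write $B_v=B\cap\partial(v)$. A *solution* is a set $B\subseteq A$ that has a labelling and for which every $B_v$ is independent in $\mathcal M_v$. We may assume $m\ge kn$, since otherwise there is no solution.

**Theorem 4.1.** *We can find a minimum weight solution with a labelling, or establish that there is no solution, in $O(k^3m_0\log m+k^2m\log^2m+k^9n\log^3m)$ expected steps.*

### 4.1 Reading circuits from a labelling

Let $B\subseteq A$ be sparse and bounded. For every hole, introduce a new source and a *hole arc* from it to the vertex of the hole. Declare a set of sources independent if it has at most $k$ elements and its part in $S$ is independent. The resulting arc set $B^+$ is full. It is sparse by (1), because each hole in a set $Y$ has either its source in $Y$ or its arc entering $Y$. Fix a labelling of $B^+$. The symbol $S$, tight sets and blocks still refer to $B$.

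For a source $e$ and a vertex $w$, let $Q(e,w)$ be the union of the paths $T_g[w]$, where $g$ runs through the smallest subset of $L_w$ spanning $e$. For a root arc $ew\in A$ put $E(ew)=Q(e,w)$. For a non-root arc $uw\in A$ put
$$E(uw)=\bigcup_{e\in L_u\cap L_w}\bigl(T_e[u]\,\triangle\,T_e[w]\bigr)\ \cup\bigcup_{e\in L_u\triangle L_w}\bigl(Q(e,u)\cup Q(e,w)\bigr).$$
Thus $E(a)$ is a union of at most $2k$ directed tree paths, each terminating at an end of $a$ in $V$. Let $E^*(a)$ be the smallest set that contains $E(a)$ and, together with any $b\in B$, contains $E(b)$.

**Lemma 4.2.** *For $a\in A$, the set $Y(a)$ exists if and only if $E^*(a)$ has no hole arc. In that case $E^*(a)=B[Y(a)]$. Moreover, the vertices of a block with a hole are connected by the non-root arcs of $B$ inside it.*

*Proof.* Let $Y$ be tight and $w\in Y\cap V$. Exactly $k-r(Y\cap S)$ arcs of $B^+$ enter $Y$, and at least that many of the paths $T_e[w]$ start outside $Y$. Consequently:

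- $L_w\cap Y$ is a base of $Y\cap S$, and the paths with these labels are inside $Y$;
- each other path enters $Y$ exactly once, and together they use all the entering arcs.

In particular, $L_w\setminus Y$ does not depend on $w$. If $Y$ has a hole, the tree of its hole arc spans $Y\cap V$ within $Y$. This proves the last assertion.

The first item shows that $Q(e,w)\subseteq B[Y]$ for $e\in Y\cap S$. For $u,w\in Y\cap V$ we have $L_u\triangle L_w\subseteq Y$. The paths to $u$ and $w$ with a common label outside $Y$ agree up to and including their entering arc. Hence $E(a)\subseteq B[Y]$ for every arc $a$ inside $Y$, and so $E^*(a)\subseteq B[Y]$.

Conversely, suppose that $F=E^*(a)$ has no hole arc. Let $Y$ be the set of ends of the arcs of $F+a$. By construction, the non-root arcs of $F+a$ connect $Y\cap V$. For $w\in Y\cap V$ let
$$O_w=\{e\in L_w:T_e[w]\subseteq F\}.$$
For a non-root arc $uw\in F+a$, the inclusion $E(uw)\subseteq F$ has three consequences. The sets $O_u$ and $O_w$ have the same span; $L_u\setminus O_u=L_w\setminus O_w$; and $T_e\cap F$ connects $u$ and $w$ for every $e$ in this last set.

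So the span of $O_w$ and the set $W=L_w\setminus O_w$ are the same for all $w\in Y\cap V$. For each root arc $ew\in F+a$, the set $O_w$ spans $e$. Thus $r(Y\cap S)\le k-|W|$. Each vertex of $Y$ is entered by $k-|W|$ arcs of $F$ with labels outside $W$, and each label in $W$ occurs on at least $|Y\cap V|-1$ arcs of $F$. Therefore
$$|F|\ge k|Y\cap V|-|W|\ge k(|Y\cap V|-1)+r(Y\cap S).$$
Since $B$ is sparse, $Y$ is tight and $F=B[Y]$. The first part now gives $F\subseteq B[Y(a)]\subseteq B[Y]=F$. □

### 4.2 Algorithm

We use three standard facts about matroids (see [6] and [14, Chapters 39–41]).

**(M1)** An independent set has minimum weight for its size if no single exchange makes it lighter. Adding a cheapest element that preserves independence then gives a minimum weight independent set of the next size. If no single addition or deletion makes the set lighter either, it has minimum weight among all independent sets.

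**(M2)** Let $B$ be independent, let $x_1,\dots,x_p\notin B$ be spanned by $B$, and let $y_i\in B$ lie in the circuit of $B+x_i$. If this circuit contains no $y_j$ with $j>i$, then replacing all the $y_i$ by the $x_i$ gives an independent set with the same span.

**(M3)** A common independent set of two matroids that is not of maximum size has an augmenting path in the exchange graph.

*Proof of Theorem 4.1.* We maintain a sparse bounded set $B$ with every $B_v$ independent, and a splitting $c=c_1+c_2$, such that

- **(a)** $B$ has minimum $c_1$-weight among all sparse subsets of $A$;
- **(b)** each $B_v$ has minimum $c_2$-weight among the independent sets of $\mathcal M_v$ of its size.

Initially $B=\emptyset$ and $c_1=0$. Once $B$ is full, Theorem 3.1 labels it, and (a) and (b) show that it is optimal. We describe one round.

*Distances.* Call $a\notin B$ *addable* if $B+a$ is sparse. The exchange graph has node set $A$. For $a\notin B$ and $b\in B$ it has

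- an edge $a\to b$ of length $c_1(a)-c_1(b)$, if $a$ is not addable and $b\in B[Y(a)]$;
- an edge $b\to a$ of length $c_2(a)-c_2(b)$, if $a$ and $b$ have the same head $v$ and $B_v-b+a$ is independent.

A path ending at an addable arc $a$ pays a further amount $c_1(a)$. All these quantities are nonnegative by (a) and (b). Let $\delta(x)$ be the least total cost of a path from $x$ to an addable arc.

In every block $K$ with a hole, choose a vertex $v$ with a hole. A *start arc* for $v$ is an arc $a\in\partial(v)\setminus B$ with $B_v+a$ independent. Let $\mathcal M'$ be the direct sum of the matroids $\mathcal M_w$, truncated to rank $|B_w|$ for $w\ne v$ and to rank $|B_v|+1$ for $w=v$. Any solution contains a sparse $\mathcal M'$-independent set of size $|B|+1$. By (M3), if no start arc has finite $\delta$, we may stop and report that there is no solution.

Otherwise choose a start arc $a_0$ minimizing $c_2+\delta$ and a cheapest path
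$$P_K=(a_0,b_1,a_1,\dots,b_\ell,a_\ell)$$
to an addable arc. Among all such choices take one with the fewest edges. If $a_i$ has its head in $K$ and is not addable, then $Y(a_i)\subseteq K$. By induction, all arcs of $P_K$ have their heads in $K$, and all but $a_\ell$ are inside $K$.

*Updating the splitting.* Replace the infinite values of $\delta$ by the largest finite value plus $\max c_2-\min c_2$. Then replace $c_1$ by $c_1-\delta$ and $c_2$ by $c_2+\delta$. Edge lengths remain nonnegative, addable arcs get $c_1$-weight zero, and $c_1$ remains nonpositive on $B$. So (a) and (b) still hold by (M1). Now $a_0$ is a $c_2$-cheapest start arc, and $P_K$ has the fewest edges among the zero-length paths from such a start arc to an addable arc.

**Claim 4.3.** *Exchanging $b_1,\dots,b_\ell$ for $a_0,\dots,a_{\ell-1}$ along any collection of the paths $P_K$ gives a sparse set with the same span as $B$ in the sparsity matroid. Each $B\triangle P_K$ is independent in the corresponding matroid $\mathcal M'$.*

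*Proof.* Order the pairs $(a_{i-1},b_i)$ of one path by their common $c_1$-weight, increasingly, and break ties by increasing $i$. A violation of the hypothesis of (M2) would give either an edge of negative length or a zero-length edge shortening $P_K$. The circuits arising in different blocks are disjoint. So (M2) applies to any collection of paths.

No $a_i$ with $i\ge1$ is a start arc for $v$. Otherwise $b_i\to a_0$ would be an edge, so $c_2(a_i)=c_2(b_i)\le c_2(a_0)$, and the path could begin at $a_i$. Thus $B$ spans $a_1,\dots,a_\ell$ in $\mathcal M'$. Order the pairs $(a_i,b_i)$ by increasing $c_2$-weight, and break ties by decreasing $i$. As before, (M2) applies. The span in $\mathcal M'$ is preserved, so $a_0$ can then be added. □

*Augmenting.* Let $B^\circ$ result from the exchanges of Claim 4.3 along all the paths. It is sparse and bounded, and each $K$ is still tight. The last arc of $P_K$ is addable to $B^\circ$, and its head has a hole. So this arc is a sound proposal, and we let it own all holes of $B^\circ$ in $K$. Apply Lemma 2.3. Replace $B$ by its symmetric difference with the paths whose proposals were executed.

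The accepted arcs extend $B^\circ$ independently, and hence extend every sparse set with the same span. By Claim 4.3 the new $B$ is sparse. Its sets $B_w$ are independent, since different paths involve different heads. Its $c_1$-weight is unchanged, so (a) holds. The size and $c_2$-weight of $B_w$ change only at the start of an accepted path, where they increase by $1$ and $c_2(a_0)$. So (b) holds by (M1).

If there are $N$ holes, the round removes at least $N/(8k)$ in expectation. The expected number of rounds is $O(k\log m)$.

*Implementation.* Label $B^+$ by Theorem 3.1. Build a digraph $\Gamma$ with one node for each directed tree path whose number of arcs is a power of two. There are $O(kn\log n)$ such nodes. A path with at least two arcs points to its two halves. Every nonempty directed tree path is the union of at most two of these paths, so $E(a)$ is represented by at most $4k$ nodes. For $b\in B$, let the node of the one-arc path $b$ point to the nodes representing $E(b)$. The one-arc paths reachable from the representatives of $E(a)$ are then exactly the members of $E^*(a)$.

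The representatives are found with ancestor tables in $O(k\log n)$ steps per arc. In addition, the fundamental circuits in the definition of $Q$ take $O(k)$ tests for a root arc and $O(k^2)$ for a non-root arc. A backward search from the hole arcs now decides for all $a\in A$ whether $Y(a)$ exists. By Lemma 4.2 this identifies the addable arcs. It also identifies the vertex sets of the blocks with holes: they are the components with holes of the graph formed by the non-root arcs $b\in B$ for which $Y(b)$ exists.

Delete the nodes of $\Gamma$ that reach a hole arc. For each remaining node $x$, let $\pi(x)$ be the largest $c_1$-weight of a one-arc path reachable from $x$. These values are found by backward searches in decreasing order of weight, visiting each node once. Replace the exchange edges of the first kind by $\Gamma$, as follows.

- Give each edge $x\to y$ of $\Gamma$ the length $\pi(x)-\pi(y)$.
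- Join each non-addable $a\notin B$ to each representative $x$ of $E(a)$, with length $c_1(a)-\pi(x)$.
- Join the node $x$ of each one-arc path $b$ to the exchange node $b$, with length $\pi(x)-c_1(b)$.

These lengths are nonnegative, and they sum to $c_1(a)-c_1(b)$ on any route from $a$ to $b$ through $\Gamma$. The exchange edges of the second kind are listed with $O(km)$ tests. One backward run of Dijkstra's algorithm gives $\delta$ and the paths $P_K$, with ties broken by the number of exchange nodes visited. The graph has $O(km+kn\log n)$ edges.

A round therefore takes $O(k^2m_0+km\log m+k^8n\log^2m)$ expected steps, and the theorem follows. □

## 5 Cheapest Packing: Reachability-based Case

We return to the notation of the introduction, and call a packing *feasible* if it is $\mathcal M_1$-reachability-based and $\mathcal M_2$-restricted. By separating the branches at $s$, we may assume that each arborescence has a single root arc, which serves as its label.

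We treat the strong components $C$ of $D-s$ in topological order. The set $P(v)$ is the same for all $v\in C$. Let $k_C=r_1(\partial_s(P(v)))$, and let $m_C$ be the number of arcs with head in $C$. Suppose that the packing has been constructed on the earlier components. Each earlier vertex $u$ then has a set $L_u$ of labels, which is a base of $\partial_s(P(u))$.

Define an instance of the problem of Section 4 on the vertex set $C$, with $k_C$ in place of $k$.

- The sources are the root arcs entering $C$ and the members of the sets $L_u$, for the vertices $u\in V\setminus C$ with an arc into $C$. They carry the restriction of $\mathcal M_1$, which has rank $k_C$.
- The arcs inside $C$ are kept. A root arc $e$ entering $v\in C$ becomes an arc from the source $e$ to $v$.
- An arc $uv$ with $u\in V\setminus C$ and $v\in C$ is replaced by arcs $ev$, one for each $e\in L_u$. They have weight $c(uv)$ and are parallel copies of $uv$ in $\mathcal M_v$.

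The instance and $k_C$ can be computed in $O(km_C+|C|)$ steps. If $k_C=0$, we take the empty solution.

**Lemma 5.1.** *A labelled solution of this instance extends the constructed packing to $C$, adding exactly its own weight. Conversely, for any feasible packing of $D$, the instance has a solution whose weight equals that of the packing's arcs with head in $C$.*

*Proof.* A solution uses at most one copy $ev$ of an arc $uv$. Since $u$ already lies in the arborescence with label $e$, we can attach the corresponding subtree through $uv$. This proves the first assertion.

For the second, take the arcs of a feasible packing with head in $C$. For each of these arcs $uv$ with $u\in V\setminus C$, replace its tail by a private source parallel to its label. We obtain a labelling on $C$. We now adjust the private sources one at a time, so that they agree with the bases $L_u$ already chosen by the algorithm.

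Let $e$ be the private source of $uv$. It is spanned by $L_u$, but not by the $k_C-1$ other labels at $v$. So some $g\in L_u$ is not spanned by those labels. Erase the labels on $T_e$, and replace $e$ by a private copy of $g$, which labels the arc into $v$. Relabel the other erased arcs $xy$ in top-down order. Each receives one of the $k_C$ labels at $x$ that is not spanned by the $k_C-1$ other labels at $y$. Every step adds a leaf to a tree, so we again obtain a labelling.

Finally, identify each private copy with the source it copies. Trees with parallel labels have no common vertex, so the result is a labelling. Exactly one copy of each original arc of the packing with head in $C$ is used. The weight and the independence in each $\mathcal M_v$ are therefore preserved. □

*Proof of Theorem 1.2.* Solve the instances of the components in topological order by Theorem 4.1. By Lemma 5.1, if one of them has no solution, then $D$ has no feasible packing. Otherwise we obtain a feasible packing that, on every component, is no heavier than any other feasible packing. It is thus optimal.

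The instance of $C$ has at most $km_C$ arcs, of which at most $m_C$ are non-root arcs. Also $k_C\le\min\{k,m\}$. It is therefore solved in $O(k^3m_C\log^2m+k^9|C|\log^3m)$ expected steps. Summing over the components proves the theorem. □
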